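\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Matching the Convex Guarantees of All Bounded Causal Controllers with Youla-RENs, at Optimal Memory and Lipschitz Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Youla-REN architecture is known to approximate every controller that makes a partially-observed linear plant contracting and Lipschitz. This paper removes both requirements on the target controller. Let the disturbances range over a compact convex set with the origin in its interior, and take any measurable causal controller that keeps the closed loop bounded. We construct a Youla-REN with ReLU activations, memory $N$ and certified Lipschitz bound $O(N^{3/2})$ that inherits in steady state, up to an error $O(1/N)$, every convex Lipschitz specification of fixed length met by that controller. Examples show that neither rate can be improved in general, so the worst-case price of a closed-loop Lipschitz bound $\gamma$ has order $\gamma^{-2/3}$. The earlier approximation theorem is a special case. For stationary mixing disturbances with finite $p$-th moment and nonconstant innovations, convexity and boundedness can be dropped. Youla-RENs then approach the best long-run average cost of any causal controller that takes over from the base controller and has bounded $p$-th moments. The number of neurons is not bounded here.
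\end{abstract}

\begin{IEEEkeywords}
Youla parameterization, contraction, recurrent equilibrium networks, universal approximation
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{olicy} classes with built-in stability allow a learning algorithm to explore without destabilizing the plant. For partially-observed linear systems, Wang, Barbara, Revay and Manchester \cite{wang} obtained such a class by using a recurrent equilibrium network (REN) \cite{ren} as the Youla parameter. Every member of the class gives a contracting and Lipschitz closed loop. Conversely, every controller with these two properties can be approximated by a member, uniformly over bounded inputs.

Many useful controllers lack these properties. A relay is discontinuous, and saturated proportional control of an integrator is not contracting. An optimal controller need not be time-invariant or forget its past. The theorem of \cite{wang} does not say whether performance is lost by excluding such controllers. We show that, for convex specifications, the loss can be made arbitrarily small, and we determine how much memory and incremental gain this requires.

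\subsection{Background}

\paragraph{Nonlinear Youla Parameterizations}
The parameterization of \cite{youla} has several recent nonlinear versions. Barbara et al.\ \cite{react} extend \cite{wang} to nonlinear plants, with converse results for closed loops that are contracting and Lipschitz, or finite-gain stable. Related characterizations cover $\ell^p$-stable responses \cite{galimberti} and locally exponentially stabilizing controllers \cite{furieri}. In these converses, a stability property of the target controller yields a parameter with a matching property. Our parameter is contracting and Lipschitz although the target is only bounded.

\paragraph{Approximation of Dynamical Systems}
The approximation result of \cite{wang} rests on the fading-memory theorem of Boyd and Chua \cite{boyd}. For random inputs, causal time-invariant filters can be approximated in $L^p$ \cite{gonon}. For static maps, Goujon \cite{goujon} recently proved that ReLU networks with weights of norm at most one are dense among Euclidean $1$-Lipschitz maps; see also \cite{murari}. We use his theorem to turn a Lipschitz estimate into a REN certificate.

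\paragraph{Comparison of Controller Classes}
Nonlinear controllers can outperform linear ones under bounded disturbances \cite{stoorvogel} and input constraints \cite{calafiore}, so linear parameters do not suffice for our purpose. Finite-memory policies are near-optimal for average cost in finite partially-observed models whose optimal cost is constant \cite{yu}, and in continuous models under contraction and filter stability conditions \cite{demirci}.

Our proofs borrow three known devices. Averaging a Youla parameter over time shifts was used by Shamma and Dahleh \cite{shamma} to compare time-varying and time-invariant compensation. Randomized smoothing is standard in optimization \cite{duchi}. Making a block scheme stationary by means of a rare event comes from sliding-block coding \cite{gray}.

\subsection{Contributions}
Relative to \cite{wang} and the later work above, this paper establishes the following for linear plants.
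\begin{enumerate}
\item For disturbances in a compact convex neighborhood of the origin, one Youla-REN inherits all convex specifications of any bounded causal controller. For specifications of fixed length the steady-state error is $O(1/N)$, with memory $N$ and, for ReLU, certified gain $O(N^{3/2})$ (Theorem~\ref{th:main}).
\item Uniform approximation of contracting closed loops follows as a special case, at rate $O(N^{-1}\log N)$ (Corollary~\ref{cor}).
\item Under the stochastic assumptions of Section~\ref{sec:random}, Youla-RENs approach the optimal average cost. The cost may be nonconvex and the noise unbounded (Theorem~\ref{th:random}).
\item Both rates in item 1 are optimal in general, and convexity is necessary there. The lower bound on the gain holds for all causal controllers (Theorem~\ref{th:lower}).
\end{enumerate}
These are results on expressive power. They give neither a neuron count nor a guarantee for any training algorithm.

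\section{Problem Setup}
The plant is the stabilizable and detectable system
\begin{equation}
x_+=Ax+Bu+d_x,\qquad y=Cx+d_y .
\end{equation}
We write $d=(d_x,d_y)$ and $z=(x,u)$, and $|\cdot|$ is the Euclidean norm. A closed loop is \emph{contracting} if any two state trajectories with the same disturbance satisfy $|\Delta_t|\le\beta\alpha^t|\Delta_0|$, where $\Delta_t$ is their difference and $\beta$ and $\alpha\in(0,1)$ are fixed. Its \emph{half-life} is the least $T\ge1$ for which $|\Delta_T|\le|\Delta_0|/2$ always holds. It has \emph{Lipschitz bound} $\gamma$ if $\|z-z'\|_{\ell^2}\le\gamma\|d-d'\|_{\ell^2}$ for trajectories with the same initial state.

Fix a compact convex set $D$ containing the ball of radius $r>0$ about the origin. A disturbance is \emph{admissible} if $d_t\in D$ for all $t$. A \emph{causal controller} $\K$ is a sequence of Borel maps $u_t=\K_t(y_0,\dots,y_t)$. It is \emph{bounded} if there is $R$ such that, starting from $x_0=0$, we have $|z_t|\le R$ for all $t$ and all admissible $d$.

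A \emph{convex specification of length $\ell$} is a real function $\varphi$ of $\ell$ consecutive samples of $(d,z)$, defined for $d$ in $D$ and arbitrary $z$, such that:
\begin{enumerate}
\item $\varphi$ is convex in the samples of $z$;
\item $\varphi$ is $1$-Lipschitz for the norm $\max_t(|d_t|+|z_t|)$.
\end{enumerate}
Examples, up to scaling, are the distance of $z_t$ to a convex constraint set, the violation of a rate limit, and the error in tracking a Lipschitz function of recent disturbances. Let $\varphi_t(d,z)$ be the value of $\varphi$ on the samples $t,\dots,t+\ell-1$. The performance of $\K$ from $x_0=0$ is measured by
\begin{equation}
V_t(\K)=\sup_{d\ \mathrm{admissible}}\varphi_t(d,z),\quad
V(\K)=\limsup_{t\to\infty}V_t(\K).
\end{equation}

\section{The Youla-REN Controller Architecture}
Choose $K,L$ with $A-BK$ and $A-LC$ Schur stable. As in \cite{wang}, the controller is
\begin{equation}\label{eq:youla}
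\hat x_+=A\hat x+Bu+L\tilde y,\qquad u=-K\hat x+\tilde u,
\end{equation}
where $\tilde y=y-C\hat x$ is the innovation and $\tilde u=\Q(\tilde y)$. The choice $\tilde u=0$ is the \emph{base controller}. With $e=x-\hat x$,
\begin{align}
e_+&=(A-LC)e+d_x-Ld_y,\quad \tilde y=Ce+d_y,\label{eq:e}\\
\hat x_+&=(A-BK)\hat x+L\tilde y+B\tilde u.\label{eq:xh}
\end{align}
Hence, from rest or in steady state,
\begin{equation}\label{eq:T}
z=\T_0d+\T_1\tilde u,\qquad \tilde y=\T_2d,
\end{equation}
for causal linear systems $\T_i$ with impulse responses $O(\rho^j)$, where $\rho\in(0,1)$ exceeds both spectral radii.

The parameter $\Q$ has \emph{memory $N$} if
\begin{equation}\label{eq:F}
\tilde u_t=F(Y_t),\qquad Y_t=(\tilde y_t,\dots,\tilde y_{t-N+1}).
\end{equation}
Its \emph{steady-state response} to a two-sided disturbance is given by \eqref{eq:T} and \eqref{eq:F}. If $F$ is globally Lipschitz, every trajectory converges to this response exponentially, uniformly over admissible $d$.

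\subsection{Theoretical Results}
We first replace a bounded controller by a Lipschitz parameter with finite memory. Here and in Theorem~\ref{th:main}, $c$ denotes constants that depend only on the plant, $K$, $L$, $D$ and $R$.

\begin{prop}\label{pr:F}
Let $\K$ be a bounded causal controller and $N\ge2$. There is a globally $cN$-Lipschitz map $F$ whose steady-state response satisfies
\begin{equation}\label{eq:main}
\varphi_t(d,z)\le\frac1{N-\ell+1}\sum_{k=0}^{N-\ell}V_k(\K)+\frac{c\,\ell}{N}
\end{equation}
for all $t$, all admissible two-sided $d$, and all convex specifications $\varphi$ of length $\ell\le N/2$.
\end{prop}

The idea is to start a fresh copy of $\K$ at every time and to average the $N$ youngest copies. The difficulty is that $\K$ is only known to work from rest, and may fail after an arbitrarily small departure from its assumptions. We therefore fade in the data given to each copy, so that it sees the exact innovations of another admissible disturbance. The fade-in also leaves room for a dither that smooths $\K$.

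\begin{proof}
\emph{Step 1: the parameter of $\K$.}
Given $\eta_0,\eta_1,\dots$, run the observer in \eqref{eq:youla} from $\hat x_0=0$ with $\tilde y_k=\eta_k$, $y_k=C\hat x_k+\eta_k$ and $u_k=\K_k(y_0,\dots,y_k)$. Define the Borel maps
\[
q_k(\eta_0,\dots,\eta_k)=u_k+K\hat x_k .
\]
If $\eta=\T_2d$ from rest, the response of the plant under $\K$ is $\T_0d+\T_1q(\eta)$.

Let $E$ bound $|e_t|$ in \eqref{eq:e} over all admissible disturbances, from rest or in steady state. On innovations produced from rest by admissible disturbances,
\[
|q_k|\le R':=1+R+\|K\|(R+E).
\]
Project $q_k$ onto the ball of radius $R'$. This changes nothing on those innovations and makes the bound global.

\emph{Step 2: admissible restarts.}
Choose $\kappa\in(\rho,1)$ with $(1-\kappa)E\le r$, and put
\[
\omega_k=\Big(1-\frac1N\Big)(1-\kappa^k),\qquad
\delta=\frac{r}{N(1+\|L\|)} .
\]
Let $\xi_0,\xi_1,\dots\in\R^{n_y}$ have independent coordinates with density
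\[
\psi(s)=a^{-1}\cos^2\frac{\pi s}{2a}\quad\text{on }[-a,a],\qquad a=n_y^{-1/2}.
\]
Then $|\xi_k|\le1$.

Fix an admissible two-sided $d$, with steady-state signals $e,\tilde y$. The copy started at time $s$ receives
\[
\eta^s_k=\omega_k\tilde y_{s+k}+\delta\xi_k,\qquad k\ge0.
\]
Define $d^s_t=0$ for $t<s$, and for $k\ge0$ define
\begin{equation}\label{eq:ds}
d^s_{s+k}=\omega_kd_{s+k}+
\begin{bmatrix}(\omega_{k+1}-\omega_k)e_{s+k+1}+\delta L\xi_k\\ \delta\xi_k\end{bmatrix}.
\end{equation}
Substitution in \eqref{eq:e} shows that $d^s$ produces the error $\omega_ke_{s+k}$ and the innovation $\eta^s_k$ at time $s+k$. This trajectory starts from rest because $\omega_0=0$.

The last term of \eqref{eq:ds} has norm at most
\[
\Big(1-\frac1N\Big)\kappa^kr+\frac rN=(1-\omega_k)r .
\]
By convexity of $D$, the disturbance $d^s$ is admissible for every value of $\xi$.

Moreover, $1-\omega_k\le1/N+\kappa^k$, and $|d_t-d^s_t|\le c$ for $t<s$. Since $\kappa>\rho$, convolution with $\T_0$ gives, for $t\ge s$,
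\begin{equation}\label{eq:close}
|d_t-d^s_t|+|(\T_0(d-d^s))_t|\le c\,(1/N+\kappa^{t-s}).
\end{equation}

\emph{Step 3: the map $F$.}
Let $\tilde u^s_t=q_{t-s}(\eta^s_0,\dots,\eta^s_{t-s})$ for $s\le t<s+N$, and let $\tilde u^s_t=0$ otherwise. With $\E$ the expectation over $\xi$, set
\begin{equation}\label{eq:avg}
\tilde u_t=\frac1N\sum_{s=t-N+1}^{t}\E\,\tilde u^s_t .
\end{equation}
This has the form \eqref{eq:F}, with a deterministic $F$ that does not depend on $t$ or $d$ and is defined for all $Y$.

The density $\psi$ is $C^1$ on $\R$ with compact support, so $\bar q_k(\eta)=\E\,q_k(\eta+\delta\xi)$ is $C^1$. Its derivative in a direction $h$ is
\[
-\frac1\delta\,\E\Big[q_k(\eta+\delta\xi)\sum_ih_i\frac{\psi'}{\psi}(\xi^{(i)})\Big],
\]
where $i$ runs over scalar coordinates. The variables $(\psi'/\psi)(\xi^{(i)})$ are independent, with mean zero and variance $\pi^2n_y$. By Cauchy--Schwarz, $\bar q_k$ is Lipschitz with constant
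\[
\mu=\pi\sqrt{n_y}\,R'/\delta\le cN,
\]
whatever the value of $k$. Since $0\le\omega_k\le1$, each term of \eqref{eq:avg} is a $\mu$-Lipschitz function of $Y_t$, and so is $F$.

\emph{Step 4: the specification.}
By time invariance it suffices to bound $\varphi_0$. The copies active throughout $[0,\ell-1]$ are those with $s\in I=\{\ell-N,\dots,0\}$. Put $m=|I|=N-\ell+1>N/2$ and $b^s=\E\,\T_1\tilde u^s$. Then
\[
z=\T_0d+\frac1N\sum_{s\in\mathbb Z}b^s .
\]
We have $|b^s_t|\le c$ always, $b^s_t=0$ for $t<s$, and $|b^s_t|\le c\rho^{t-s-N}$ for $t\ge s+N$. For $0\le t<\ell$, at most $\ell-1$ of the copies active at time $t$ lie outside $I$. Hence $\sum_{s\notin I}|b^s_t|\le c\ell$. Also $m(1/m-1/N)\le\ell/N$. Writing $\zeta^s=\T_0d+\T_1\tilde u^s$, we obtain
\[
\Big|z_t-\frac1m\sum_{s\in I}\E\,\zeta^s_t\Big|\le\frac{c\,\ell}N,\qquad 0\le t<\ell .
\]
Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
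\varphi_0(d,z)\le\frac1m\sum_{s\in I}\E\,\varphi_0(d,\zeta^s)+\frac{c\,\ell}N .
\end{equation}

For $s\in I$, let $z^s=\T_0d^s+\T_1\tilde u^s$. By Steps 1 and 2, on $[s,\ell-1]$ this is the response under $\K$, started from rest at time $s$, to the admissible disturbance $d^s$. Therefore $\varphi_0(d^s,z^s)\le V_{-s}(\K)$. Since $\zeta^s-z^s=\T_0(d-d^s)$, estimate \eqref{eq:close} yields
\[
\varphi_0(d,\zeta^s)\le V_{-s}(\K)+c\,(1/N+\kappa^{-s}).
\]
The last term has average at most $c/N$ over $I$. Substitution in \eqref{eq:jensen} proves \eqref{eq:main}.
\end{proof}

\subsection{Realizing $\Q$ as a Certified REN}
A REN is a system
\[
\begin{bmatrix}\chi_+\\v\\\tilde u\end{bmatrix}
=W\begin{bmatrix}\chi\\w\\\tilde y\end{bmatrix}+b,\qquad w=\sigma(v),
\]
where the non-polynomial activation $\sigma$ acts entrywise, is piecewise differentiable, and has slopes in $[0,1]$. We call it \emph{certified with gain $\gamma$} if, for some $P\succ0$ and some diagonal $\Lambda\succ0$, the quadratic form
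\begin{multline}\label{eq:lmi}
|\Delta\chi_+|_P^2-|\Delta\chi|_P^2+2\Delta w^\top\Lambda(\Delta v-\Delta w)\\
+|\Delta\tilde u|^2-\gamma^2|\Delta\tilde y|^2
\end{multline}
is negative definite in $(\Delta\chi,\Delta w,\Delta\tilde y)$. Such a REN is well-posed, contracting and $\gamma$-Lipschitz \cite[Thm.~1]{ren}. The direct parameterization in \cite{ren} is built on this inequality. A \emph{Youla-REN} is the controller \eqref{eq:youla} with a certified REN as $\Q$.

\begin{prop}\label{pr:cert}
Let $F$ be a feedforward network with weight matrices $W_1,\dots,W_{n+1}$, and let $N\ge2$. Then \eqref{eq:F} is a REN certified with any gain $\gamma>\sqrt N\prod_j\|W_j\|$.
\end{prop}

\begin{proof}
Take $\chi_t=(\tilde y_{t-1},\dots,\tilde y_{t-N+1})$ and let $w^1,\dots,w^n$ be the hidden layers. Put $w^0=Y$, $\lambda_0=\gamma^2/N$ and $\lambda_{n+1}=1$. The hypothesis lets us choose $\lambda_1,\dots,\lambda_n>0$ with $\lambda_j>\lambda_{j+1}\|W_{j+1}\|^2$ for $0\le j\le n$. Let $\Lambda$ equal $\lambda_jI$ on layer $j$, and let
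\[
|\Delta\chi_t|_P^2=\lambda_0\sum_{j=1}^{N-1}(N-j)|\Delta\tilde y_{t-j}|^2 .
\]
The storage terms and the last term of \eqref{eq:lmi} sum to $-\lambda_0|\Delta w^0|^2$. On each layer,
\[
2(\Delta w^j)^\top(\Delta v^j-\Delta w^j)\le\|W_j\|^2|\Delta w^{j-1}|^2-|\Delta w^j|^2 .
\]
Hence \eqref{eq:lmi} is at most $-\sum_{j=0}^n(\lambda_j-\lambda_{j+1}\|W_{j+1}\|^2)|\Delta w^j|^2$.
\end{proof}

We use two approximation theorems for static networks.
\begin{itemize}
\item Goujon \cite[Thm.~1]{goujon}: a $1$-Lipschitz map from a compact subset of one Euclidean space to another is a uniform limit of feedforward ReLU networks whose weight matrices all have spectral norm at most one.
\item Hornik \cite[Thms.~1, 2]{hornik}: networks with one hidden layer and a bounded, continuous, nonconstant activation are dense in the continuous functions on any compact set. They are also dense in $L^p(\nu)$ for every finite measure $\nu$ and $1\le p<\infty$.
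\end{itemize}
Hornik's conclusions hold for $\sigma$. Indeed, $\sigma(\cdot+h)-\sigma(\cdot)$ is bounded, and it is nonconstant for some $h$ because $\sigma$ is continuous and not affine.

\begin{thm}\label{th:main}
Let $\K$ be a bounded causal controller and $N\ge2$. There is a ReLU Youla-REN of memory $N$ such that:
\begin{enumerate}
\item its steady-state response satisfies \eqref{eq:main} for all $t$, all admissible $d$, and all convex specifications of length $\ell\le N/2$;
\item the REN is certified with gain $cN^{3/2}$, and the closed loop has Lipschitz bound $cN^{3/2}$;
\item the closed loop is contracting with half-life at most $cN$.
\end{enumerate}
Claim 1 also holds for every other activation $\sigma$ as above.
\end{thm}

\begin{proof}
Take $F$ and $\mu$ from Proposition~\ref{pr:F}. The windows $Y$ produced by admissible disturbances lie in a compact set. Applying Goujon's theorem to $F/\mu$ gives a ReLU network $\hat F$ with $\prod_j\|W_j\|\le\mu$ and $|\hat F-F|\le1/N$ on that set. The innovations do not depend on $\Q$, so replacing $F$ by $\hat F$ changes each $z_t$ by at most $c/N$. This proves Claim 1. For other activations, use Hornik's theorem instead.

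Proposition~\ref{pr:cert} certifies the gain $2\mu\sqrt N\le cN^{3/2}$, and \eqref{eq:T} then gives Claim 2.

For Claim 3, take two trajectories with the same disturbance. By \eqref{eq:e}, $|\Delta e_t|\le c\rho^t|\Delta_0|$. Hence $|\Delta Y_t|\le c\rho^{t-N}|\Delta_0|$ for all $t\ge0$, and $|\Delta\tilde u_t|\le\mu|\Delta Y_t|$. By \eqref{eq:xh},
\[
|\Delta_t|\le cN(t+1)\rho^{t-N}|\Delta_0| .
\]
This proves contraction, with half-life at most $N+c\log N$.
\end{proof}

\begin{remark}
Suppose the loop starts from its equilibrium for $d=0$. Then its response is the steady-state response to the disturbance extended by zero, so \eqref{eq:main} holds at every time. Any other initial state adds an exponentially decaying term.
\end{remark}

\begin{cor}\label{cor}
Let $\K$ be a causal controller, and consider the Youla-RENs of Theorem~\ref{th:main}.
\begin{enumerate}
\item If $\K$ is bounded and keeps $z_t$ in a convex set for all $t$ and all admissible $d$, their steady-state responses stay within $c/N$ of that set.
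\item For each convex specification, the infimum of $V$ over all Youla-RENs of finite memory equals its infimum over all bounded causal controllers.
\item If $\K$ has a time-invariant, locally Lipschitz state-space realization and a contracting closed loop, their steady-state responses differ from that of $\K$ by $O(N^{-1}\log N)$. This is uniform in $t$ and in admissible $d$, with a constant depending on $\K$.
\end{enumerate}
\end{cor}

\begin{proof}
For Claim 1, take $\varphi$ to be the distance to the set. For Claim 2, the right side of \eqref{eq:main} has upper limit at most $V(\K)$ as $N\to\infty$. Conversely, a Youla-REN of finite memory is itself a bounded causal controller.

For Claim 3, let $\Phi_d$ be the one-step map of the closed loop and $s_0$ its initial state. Telescoping over the starting time shows that every state reached under admissible disturbances lies within
\[
\frac{\beta}{1-\alpha}\sup_{d\in D}|\Phi_d(s_0)-s_0|
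\]
of $s_0$. Thus $\K$ is bounded, and the state and output maps are Lipschitz on the relevant compact set.

Let $H_\ell(d_0,\dots,d_{\ell-1})$ be the output $z_{\ell-1}$ obtained from $s_0$. Changing one sample $d_j$ changes $H_\ell$ by $O(\alpha^{\ell-j}|\Delta d_j|)$. Hence $H_\ell$ is Lipschitz for the maximum norm, uniformly in $\ell$. By contraction, the output of $\K$ at time $t$ is within $O(\alpha^\ell)$ of $H_\ell(d_{t-\ell+1},\dots,d_t)$. This holds from $s_0$ for $t\ge\ell-1$, and also in steady state.

Apply \eqref{eq:main} to a fixed multiple of $|z_{\ell-1}-H_\ell(d)|$. The difference between the two responses is $O(\alpha^\ell+\ell/N)$. Take $\ell=\lceil\log N/\log(1/\alpha)\rceil$ for large $N$.
\end{proof}

Claim 3 is the universality of the Youla-REN proved in \cite{wang}, now with a rate. When $A,B,C,K,L$ all vanish and $D$ is a ball, we have $\tilde y=d_y$ and $u=\tilde u$. Claim 3 then gives the steady-state approximation of a contracting system by RENs in \cite[Prop.~2]{wang}.

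\subsection{Random Disturbances}\label{sec:random}
We now drop the set $D$. Fix $1\le p<\infty$ and assume the following.
\begin{enumerate}
\item The disturbance $(d_t)_{t\in\mathbb Z}$ is stationary and mixing in the sense of ergodic theory, with $\E|d_0|^p<\infty$.
\item The steady-state innovation $\tilde y_0$ is not almost surely constant.
\end{enumerate}
A \emph{takeover controller} replaces the base controller at time $0$, after the latter has run in steady state for $t<0$. Its input $u_t$ may be any Borel function of $(y_j)_{j\le t}$, subject to $\sup_{t\ge0}\E|z_t|^p<\infty$.

A \emph{cost of length $\ell$} is a function $g$ of a window $X$ of $\ell$ samples of $(d,z)$ such that
\[
|g(X)-g(X')|\le(1+|X|+|X'|)^{p-1}|X-X'| .
\]
It need not be convex. With $p=2$, the quadratic stage cost and the soft input penalty in \cite{wang} qualify after scaling. Let $X_t$ be the window starting at time $t$, and put
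\[
J_T(\K)=\frac1T\sum_{t=0}^{T-1}\E\,g(X_t).
\]
For a Youla-REN of finite memory, $J_T$ converges to the steady-state expectation of $g$, denoted by $J$.

\begin{thm}\label{th:random}
For each takeover controller $\K$ and each $\ell$, there is a constant $c_\ell$ with the following property. For every $T\ge\ell$, some Youla-REN of finite memory satisfies
\[
|J-J_T(\K)|\le c_\ell/T
\]
for all costs of length $\ell$ at once. Consequently, for each cost, the infimum of $J$ over these Youla-RENs equals the infimum of $\liminf_TJ_T(\K)$ over takeover controllers.
\end{thm}

Without convexity we cannot average copies of $\K$. Instead we run one copy at a time, and use the noise to decide when to restart it.

\begin{proof}
\emph{Step 1: periodic restarts.}
As before, $\K$ can be written as $\tilde u_k=q_k(\tilde y_k,\tilde y_{k-1},\dots)$ for $k\ge0$. These variables are bounded in $L^p$, since $\tilde u=u+K(x-e)$. Define
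\[
\tilde u^s_t=q_{t-s}(\tilde y_t,\tilde y_{t-1},\dots)\quad(t\ge s),\qquad \tilde u^s_t=0\quad(t<s).
\]
For $0\le j<T$, let $X^j$ be the window at time $0$ produced through \eqref{eq:T} by
\[
\bar u^j_t=\tilde u_t^{\,t-((t+j)\bmod T)} .
\]
If $j\le T-\ell$, then $\bar u^j=\tilde u^{-j}$ on $[-j,\ell-1]$. So $X^j$ is within $c_\ell\rho^j$ in $L^p$ of the window produced by $\tilde u^{-j}$. By stationarity, that window has the law of the window $X_j$ under $\K$. The remaining $\ell-1$ values of $j$ each contribute a bounded error. H\"older's inequality gives
\begin{equation}\label{eq:per}
\Big|\frac1T\sum_{j=0}^{T-1}\E\,g(X^j)-J_T(\K)\Big|\le\frac{c_\ell}T .
\end{equation}

\emph{Step 2: a stationary clock.}
Some event determined by $\tilde y_0$ has probability in $(0,1)$. By mixing, intersecting an event with a distant past shift of itself approximately squares its probability. Thus, for any $\epsilon>0$, some event determined by $(\tilde y_j)_{j\le0}$ has probability in $(0,\epsilon]$.

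By ergodicity, shifts of this event occur infinitely often in the past. Let $\tau_t$ be the time since the latest occurrence, modulo $T$. This process is stationary and causal, and
\begin{equation}\label{eq:slip}
\Pb(\tau_{t+1}\ne\tau_t+1\bmod T)\le\epsilon .
\end{equation}
It follows that $\Pb(\tau_0=j)\to1/T$ as $\epsilon\to0$. We claim that, for every integrable function $H$ of $d$,
\begin{equation}\label{eq:ind}
\E[H\,1_{\tau_0=j}]\to\E[H]/T .
\end{equation}

Let $S$ be the time shift. Stationarity and \eqref{eq:slip} give, for fixed $i$,
\[
\E[H\,1_{\tau_0=j}]=\E[(H\circ S^{iT})\,1_{\tau_0=j}]+o(1).
\]
Average over $0\le i<n$. Mixing makes $S^T$ ergodic, so $n^{-1}\sum_{i<n}H\circ S^{iT}\to\E H$ in $L^1$. Letting $\epsilon\to0$ and then $n\to\infty$ proves \eqref{eq:ind}.

\emph{Step 3: a stationary policy.}
Let $\bar u_t=\tilde u_t^{\,t-\tau_t}$, and let $\bar X$ be the resulting window at time $0$. By \eqref{eq:slip}, $\bar u_t=\bar u_t^{\tau_0}$ outside an event of probability $|t|\epsilon$. Both variables are dominated by $\max_{0\le k<T}|\tilde u_t^{t-k}|\in L^p$, whose law depends on neither $t$ nor $\epsilon$. As $\T_1$ has a summable impulse response, $\bar X-X^{\tau_0}\to0$ in $L^p$.

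By \eqref{eq:ind}, the law of $\bar X$ converges weakly, and in $p$-th moment, to the uniform mixture of the laws of the $X^j$. It therefore converges in the $p$-Wasserstein distance. By H\"older's inequality, we can fix $\epsilon$ so that $\E\,g(\bar X)$ is within $1/T$ of the average in \eqref{eq:per}, for all costs $g$.

\emph{Step 4: the network.}
The variable $\bar u_0\in L^p$ is a function of $(\tilde y_j)_{j\le0}$. By martingale convergence and Hornik's theorem, it is an $L^p$ limit of networks applied to finite windows $Y_0$. By stationarity the error is the same at every time. Hence the resulting windows converge to $\bar X$ in $L^p$. A sufficiently accurate network changes all costs by at most $1/T$, and it is a certified REN by Proposition~\ref{pr:cert}.

Finally, each Youla-REN of finite memory is a takeover controller, which gives the equality of the infima.
\end{proof}

\section{Lower Bounds on Three Examples}

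\subsection{Problem Setup}

\paragraph{Task 1, input saturation}
Take the scalar integrator $A=B=C=1$, with $D=[-1,1]^2$ and $\varphi=|u|-1$. The target controller is $u=-\operatorname{sat}(y)$, where $\operatorname{sat}$ is projection onto $[-1,1]$. If $0\le x\le2$, then $x-1\le\operatorname{sat}(y)\le1$, so $|x_+|\le2$. By symmetry $[-2,2]$ is invariant. The target is thus bounded and has $V\le0$. It is not contracting, since every $x\ge1$ is an equilibrium for $d=(1,0)$.

\paragraph{Task 2, a relay with a hold}
Take $A,B,C$ equal to zero, with a scalar state, $y=d_y=(a,b)$, $u=(f,h)$ and $D=[-1,1]^3$. The target controller starts from $h_{-1}=0$ and applies
\[
f_t=\operatorname{sign}a_t,\qquad h_t=h_{t-1}+\tfrac12(1+b_t)(f_t-h_{t-1}).
\]
The specification has length two:
\begin{multline*}
4\varphi=\max\{\,|a_1|-a_1f_1,\ \ 2|f_1|-2,\\
|h_1-f_1|-(1-b_1),\ \ |h_1-h_0|-(1+b_1)\}.
\end{multline*}
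It is convex in $u$. The first entry can attain the maximum only when $|f_1|\le3$, so $\varphi$ is $1$-Lipschitz. The target keeps $|f|,|h|\le1$, and hence is bounded and has $V\le0$.

\paragraph{Task 3, alternation}
Take a scalar plant with $A=B=C=0$, with $D=[-1,1]^2$ and the nonconvex function
\[
3\varphi=|u_0+u_1|+\big||u_1|-1\big| .
\]
The bounded controller $u_t=(-1)^t$ has $V=0$.

\subsection{Results}
In the following, a time-invariant controller is a state-space system $\zeta_+=f_c(\zeta,y)$, $u=g_c(\zeta,y)$ with continuous $f_c$ and $g_c$.

\begin{thm}\label{th:lower}
The three tasks have the following lower bounds.
\begin{enumerate}
\item In Task 1, every time-invariant controller whose closed loop is contracting with half-life $T$ has $V\ge1/T$. With $K=L=1$, every parameter of memory $N$ has $V\ge2/(N+1)$.
\item In Task 2, if a causal controller has $V<\epsilon\le1/16$, every Lipschitz bound of its closed loop satisfies $\gamma\ge\epsilon^{-3/2}/200$.
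\item In Task 3, every time-invariant controller with a contracting closed loop has $V\ge1/3$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Claim 1.}
Under a constant disturbance, a contracting closed loop has a unique, globally attracting equilibrium. Let it be $(x^*,\zeta^*)$ for $d=(1,-1)$. Then $(x^*-2,\zeta^*)$ is the equilibrium for $d=(1,1)$, because the measurement is the same.

Apply the first disturbance until a late time $t_0$, and the second from then on. As $t_0\to\infty$, we have $x_{t_0}\to x^*$ and $x_{t_0+T}\le x^*-1+o(1)$. Thus
\[
\sum_{t=t_0}^{t_0+T-1}(u_t+1)\le-1+o(1),
\]
and some $|u_t|$ is at least $1+1/T-o(1)$.

For the memory bound, $K=L=1$ gives $e_+=d_x-d_y$ and $\hat x_+=\tilde y+\tilde u$. At the switch, $e$ changes from $2$ to $0$, while $\tilde y_t=1$ for all $t\ge1$ except $t_0$. Hence $\hat x_{t_0+N+1}=\hat x_{t_0}$ for large $t_0$, and $x$ falls by $2$ in $N+1$ steps. The same summation gives $V\ge2/(N+1)$.

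\emph{Claim 2.}
Put $\eta=4\epsilon\le1/4$. On all sufficiently late windows, each entry in the maximum is at most $\eta$. Take two admissible disturbances that agree except at one late time $t_0$, where $a=\pm2\eta$ and $b=1$. Let $b=-1$ afterwards.

The first entry forces $\pm f_{t_0}\ge1/2$. The third forces $\pm h_{t_0}\ge1/2-\eta$. The fourth then gives
\[
\pm h_{t_0+j}\ge1/2-(j+1)\eta,\qquad j\ge0 .
\]
So the two inputs differ by at least $1/2$ for $\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ steps. The two disturbances differ by $4\eta$ in $\ell^2$. Therefore
\[
\gamma\ge\frac1{8\eta\sqrt{8\eta}}=\frac{\epsilon^{-3/2}}{64\sqrt8}\ge\frac{\epsilon^{-3/2}}{200}.
\]

\emph{Claim 3.}
Under a constant disturbance the input converges to a constant $u$, and $2|u|+||u|-1|\ge1$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} match up to constants. For any fixed convex specification that a bounded controller meets at all times, a violation of at most $\epsilon$ is achievable with memory and half-life $O(1/\epsilon)$ and certified gain $O(\epsilon^{-3/2})$. Task 1 requires this memory and half-life. It also shows that exact satisfaction can be impossible for contracting time-invariant controllers. Task 2 requires this gain, and even time-varying controllers without any certificate do no better in order of magnitude.

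Task 3 separates the two settings. Against worst-case disturbances, contraction has a fixed positive price for this nonconvex specification. Under any noise satisfying the assumptions of Theorem~\ref{th:random}, Youla-RENs make its long-run average arbitrarily small.

\end{document}
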